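# The Exact Strong Lottery Ticket Hypothesis for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis (SLTH) says that pruning a random network can replace training it. For transformers, pruning is known to approximate a target within a fixed error at every input length. This need not preserve the target's answers, whose margins can vanish as inputs grow. We ask for *exact* tickets, which give the target's answer on every input of every length. We first prove that a single forward pass cannot provide them: almost surely, no subnetwork of a random softmax transformer computes MAJORITY. We then prove that a chain of thought removes the obstruction. With high probability, a two-block random softmax transformer with $O(K)$ weights contains an exact ticket for every program of at most $K$ bits, and this size is optimal up to a constant factor. In particular, a random transformer of constant size can be pruned into a universal computer, without positional encodings or length-dependent scaling. The chain of thought is exponentially long. We show that this is unavoidable, whatever the weights, for softmax transformers that tolerate logit errors inverse-polynomial in their token budget. With hardmax attention, the slowdown for each fixed program is polynomial.

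## 1 Introduction

The *lottery ticket hypothesis* (Frankle and Carbin 2019) attributes the success of large networks to small subnetworks present at initialization. Its strong form, the SLTH, asserts that some of these subnetworks need no training at all (Ramanujan et al. 2020; Malach et al. 2020). They are called *strong lottery tickets* (SLTs). A proof of the SLTH shows that a random *source* network can be pruned to imitate a given *target*.

Otsuka et al. (2026) proved the SLTH for attention mechanisms and for transformers without normalization layers. Their error bound is independent of the input length. This matters because one transformer processes inputs of all lengths, so it can represent an algorithm.

However, a small error at all lengths does not give correct answers at all lengths. A one-block transformer decides MAJORITY by averaging $+1$ over the ones and $-1$ over the zeros. If pruning replaces these values by $1+\delta$ and $-1$, every output moves by at most $\delta$, yet the answer is wrong on some inputs of length about $1/\delta$. Continuous random weights almost surely admit no exact cancellation of this kind. This raises our question: *can a finite random transformer contain a ticket that never makes a mistake?*

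The answer depends on whether the model may generate tokens before it answers.

**Theorem 1 (informal).** *Almost surely, no subnetwork of a random softmax transformer computes MAJORITY in a single pass. With a chain of thought, a random two-block softmax transformer with $O(K)$ weights contains, with high probability, an error-free subnetwork for every program of at most $K$ bits.*

The idea is to let the ticket calibrate itself. Random weights do not coincide with one another, but attention applies the *same* weight at every position. A ticket can therefore repeat an inexact step exactly. We turn this into error-free counters. The counters let the ticket measure its own activations to any precision, and it decodes both its program and its input from these measurements.

The contributions are the following.

- We show that the exact SLTH is false for a single pass, at every source depth and width (Theorem 3).
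- We prove the exact SLTH with a chain of thought, for all computable targets, using a constant number of random weights per bit of the target (Theorem 4).
- We show that this size is optimal, and that the exponential length of the chain of thought is a cost of softmax attention (Theorems 7 and 8).

**Notation:** $U[a,b]$ is the uniform distribution on $[a,b]$. The input is $x\in\{0,1\}^n$, and $t$ denotes a position. Constants $C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are universal unless stated otherwise.

## 2 Preliminaries

This section recalls the standard tool of SLTH theory and fixes the architecture.

### 2.1 Strong Lottery Ticket Hypothesis

Since Pensia et al. (2020), most proofs of the SLTH have rested on random subset sums.

**Lemma 2 (Lueker 1998; see Pensia et al. 2020).** *Let $X_1,\dots,X_N$ be i.i.d. from $U[-1,1]$, with $N\ge C\log(2/\delta)$. With probability at least $1-\delta$, every number in $[-1/2,1/2]$ is within $\delta$ of a subset sum of the $X_i$.*

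Otsuka et al. (2026) obtain such sums inside attention by merging the query and key projections, and likewise the value and output projections. We use their value–output product once, to store a single real number.

### 2.2 Autoregressive Transformers

We use the blocks of Otsuka et al. with a causal mask. An embedding matrix maps the token at position $t$ to a vector $\boldsymbol h_t\in\mathbb R^d$, called the *stream*. Each of $B$ blocks then applies

$$
\boldsymbol h_t\leftarrow \boldsymbol h_t+\sum_{j=1}^H\sum_{s\le t}a^{(j)}_{ts}\,\boldsymbol W^{(j)}_{\mathrm O}\boldsymbol W^{(j)}_{\mathrm V}\boldsymbol h_s,
\qquad
\boldsymbol h_t\leftarrow \boldsymbol h_t+\boldsymbol W_2\,\mathrm{ReLU}(\boldsymbol W_1\boldsymbol h_t).
$$

Here $(a^{(j)}_{ts})_{s\le t}$ is the softmax of the scores $\langle \boldsymbol W^{(j)}_{\mathrm Q}\boldsymbol h_t,\boldsymbol W^{(j)}_{\mathrm K}\boldsymbol h_s\rangle/\sqrt{n_{\mathrm K}}$. The key, value and fully-connected hidden dimensions are $n_{\mathrm K}$, $n_{\mathrm V}$ and $n_{\mathrm{FC}}$. A separate unembedding matrix maps the final stream to logits. There are no biases, normalization layers or positional encodings.

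Only in Theorem 8 do we replace softmax by *hardmax*, which attends uniformly to the positions of largest score.

## 3 Exact Strong Lottery Ticket Hypothesis for Transformers

This section states the results and explains the construction. Complete proofs are in Appendix A.

### 3.1 Setups

The source is initialized as in Otsuka et al. Query and key weights are drawn from $U[-n_{\mathrm K}^{1/4},n_{\mathrm K}^{1/4}]$, and all other weights from $U[-1,1]$, independently. The embedding and unembedding are random too. A *subnetwork* is obtained by setting some weights to zero.

The vocabulary contains $\vdash,0,1,\dashv,\mathsf{out}_0,\mathsf{out}_1,\mathsf{halt}$ and finitely many work tokens. The prompt for $x$ is $\vdash x\dashv$. An *$\eta$-greedy run* repeatedly appends any token whose logit is within $\eta$ of the largest, and it stops at $\mathsf{halt}$. Its output is the string spelled by its $\mathsf{out}$ tokens. The other generated tokens form the *chain of thought*. A run with $\eta=0$ is *greedy*.

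Fix a standard universal Turing machine $\mathcal U$, and let $\mathcal U(\pi,x)$ be the output of the program $\pi\in\{0,1\}^*$ on $x$. A subnetwork is an **exact SLT** for $\pi$ if, for every $x$, every greedy run outputs $\mathcal U(\pi,x)$ when this is defined and never stops otherwise.

### 3.2 The Absence of Exact SLTs in a Single Pass

A transformer computes a Boolean function $f$ *in a single pass* if $\mathsf{out}_{f(x)}$ is the unique token of largest logit after every prompt. Let MAJORITY be true when $x$ has more ones than zeros. One block computes it by averaging the values $1,-1,-\frac12$ of the tokens $1,0,\vdash$. No random source contains a subnetwork with the same answers.

**Theorem 3.** *Fix any dimensions and vocabulary. With probability one, every subnetwork of the source has the following property: the set of tokens of largest logit after $\vdash x\dashv$ is the same for all sufficiently long prefixes $x$ of $1010\cdots$. In particular, no subnetwork computes MAJORITY in a single pass.*

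**Proof Sketch of Theorem 3:** Along this periodic word, each activation is eventually zero or has a leading term $L\,t^{-a}(\log t)^b$. Once the ReLU signs are fixed, $L$ is an analytic function of the weights that is positive when all weights are positive. Hence leading terms cancel only on a null set, and every comparison of two logits stabilizes.

### 3.3 The Existence of Exact SLTs With a Chain of Thought

Our main theorem is the following.

**Theorem 4.** *There are a finite vocabulary and a constant $C$ with the following property. Let $K\ge1$ and $0<\epsilon<1$. Suppose that $B,H,n_{\mathrm K},n_{\mathrm V}\ge2$, $n_{\mathrm{FC}}\ge5$, and*

$$
\min(d,\,Hn_{\mathrm V})\ \ge\ C\left(\sqrt K+\log(1/\epsilon)\right).
$$

*Then, with probability at least $1-\epsilon$, the source contains an exact SLT for every program $\pi$ of at most $K$ bits.*

*Moreover, suppose that $\mathcal U(\pi,x)$ halts in space $S$, and put $T=2^{C(K+n^2+S)}$. Then every $T^{-3}$-greedy run of this SLT on $x$ outputs $\mathcal U(\pi,x)$ within $T$ tokens.*

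With $B=2$ and the usual shape $Hn_{\mathrm K}=Hn_{\mathrm V}=n_{\mathrm{FC}}=d$, the source needs $O(K+\log^2(1/\epsilon))$ weights. Two cases are worth stating.

- **Any trained transformer.** A finite-precision target with $P$ weights of $b$ bits is a program of $O(Pb)$ bits. Its answers at all lengths are reproduced by pruning $O(Pb)$ random weights. The target may have any depth, normalization layers and positional encodings.
- **A universal ticket.** Let $\pi$ be an interpreter that reads a program from its input. Then a source of width $O(1+\log(1/\epsilon))$ contains a universal computer.

To prove Theorem 4, we first describe what a pruned source can execute. A *flowchart* is a finite directed graph whose nodes are tokens, together with finitely many real *registers*, initially zero. Each occurrence of a token adds a fixed *step* to some registers. A token either has one successor, or is a *test* of a register $r$ and has two successors, "positive" and "not positive". A run has *slack* $\tau$ if all tests with $|r|>\tau$ are answered correctly. We always assume $\tau\le1/100$.

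Registers are grouped into three kinds of device.

| Device | Registers | Actions and nominal steps |
|---|---|---|
| flag | one | $+1$, $-1$ |
| cell | $w,z$ | $\mathsf{inc},\mathsf{dec}$ add $1,-\frac1{50}$ to both; $\mathsf{raise},\mathsf{lower},\mathsf{half}$ add $\frac1{50},-\frac1{50},\frac12$ to $z$ only |
| gauge | one | $\mathsf{up},\mathsf{down}$ add $1,-1$ |

Each action of a cell or gauge must be carried by a single token. The actual steps are *admissible* if:

- each is within 1% of its nominal value;
- $\mathsf{inc}$ adds exactly $1$ to both registers, and $\mathsf{down}$ subtracts exactly $1$;
- $\mathsf{dec}$ subtracts the same amount from $w$ and $z$.

The second condition is only a choice of units. We write $\rho$ for the step of $\mathsf{up}$. A gauge may also receive nonnegative *deposits* from other tokens.

A *controller* is a Turing machine that can additionally emit designated tokens and test designated registers. Inexact flowcharts can run controllers exactly.

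**Lemma 5.** *Every controller can be compiled into a flowchart that simulates it without error, for all admissible steps and all runs of slack at most $1/100$. A computation using space $\Lambda$ and time $2^{O(\Lambda)}$ takes $2^{O(\Lambda)}$ tokens, with constants depending on the controller.*

A register that is incremented and decremented with different steps drifts, so it cannot serve as a counter. We instead reset it and count up again with the same token. The error of each reset is discarded at the next one.

The second lemma lets a controller read a real number without knowing $\rho$.

**Lemma 6.** *Fix $c_0>0$, and suppose that a gauge satisfies*

$$
|q\rho-a|\ge c_0q^{-2}\qquad\text{for all integers }a\text{ and }q\ge1. \tag{1}
$$

*There is a procedure, depending only on $c_0$, that returns the gauge's total deposit $D$ to any requested accuracy $\delta\in(0,1)$, provided $\tau\le\delta/10$. It may be called repeatedly, with new deposits between calls. If $\ell$ calls each request accuracy at least $\delta$, they use space $\Lambda=O(\ell+\log((2+D)/\delta))$ and time $2^{O(\Lambda)}$.*

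**Proof Sketch of Theorem 4:** A head with pruned queries and keys averages over the history, so it holds the registers divided by $t$. The unembedding enforces the edges of the flowchart. This requires only a fixed finite pattern of weights, each within a fixed tolerance, and such a pattern occurs with high probability.

The program is written into the digits of one deposit. By Lemma 2, a value–output product of width $O(\sqrt K)$ is enough for $K$ digits. The input enters another deposit as a multiple of $\sum_t 1/(t+\gamma)$, summed over the positions of the ones, where $\gamma$ is determined by the random weights. For almost every $\gamma$, this sum determines $x$. Four further gauges reveal $\gamma$ and the unknown multiple. The controller measures all six deposits, recovers $\pi$ and $x$, and runs $\mathcal U$.

### 3.4 The Cost of Exactness

The size in Theorem 4 is optimal, and its token budget cannot be made polynomial at the stated tolerance.

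**Theorem 7.**

1. *A source containing exact SLTs for all programs of at most $K$ bits has at least $K-O(1)$ weights.*
2. *Fix a softmax transformer as in Section 2.2, with arbitrary weights. Suppose that all its $\eta$-greedy runs on inputs of length $2n$ correctly decide whether the two halves are equal. Then $\eta\le 2^{-cn^{1/(d+1)}}$ for large $n$, where $c>0$ depends on the transformer.*

Thus a guarantee with token budget $T$ and tolerance $T^{-O(1)}$ forces $T\ge2^{n^{\Omega(1)}}$, even for trained weights. With hardmax attention, the same method has polynomial slowdown.

**Theorem 8.** *For hardmax attention and $B\ge3$, the first assertion of Theorem 4 also holds. If $\mathcal U(\pi,x)$ halts in $R$ steps, every greedy run of the SLT stops within $2^{O(K)}+(n+R)^{O(1)}$ tokens.*

**Proof Sketch of Theorem 8:** A hardmax head can retrieve a stored token at an address given by the ratio of two registers. The address has an unknown scale, which the controller finds by locating the boundary between the first two tokens. The history then serves as a memory, and the counters only need to hold pointers.

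## 4 Related Work

**Strong Lottery Tickets:** The closest result is that of Otsuka et al. (2026), which builds on Malach et al. (2020) and Pensia et al. (2020). It approximates the target's activations in one pass, whereas Theorem 4 reproduces the target's answers after a chain of thought. Theorem 3 shows that one pass cannot do the latter. Exact tickets are known for feedforward networks with quantized weights, where a subset sum can equal its target (Kumar and Natale 2026). Our weights are continuous.

**Randomly Weighted Transformers:** Zhong and Andreas (2024) observed that random transformers solve algorithmic tasks when only their embeddings are trained. Liu, Andoni and Hsu (2026) proved that random transformers can simulate others through a freely chosen real embedding. Our embedding is itself random and is only pruned. Kövér et al. (2026) showed that random transformers almost surely fail at PARITY on long inputs. Zhu and Chiang (2026) bounded the volume of exact solutions for tasks that include MAJORITY. Pruned networks lie in a null set of the full parameter space, so Theorem 3 needs a separate argument.

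**Turing Completeness:** Hand-designed hardmax transformers are Turing complete (Pérez, Barceló and Marinkovic 2021; Merrill and Sabharwal 2024). For softmax, Jiang et al. (2025) use length-dependent scaling and a specially designed positional encoding. Brösamle and Eckstein (2026) let the model grow with the context, and Yin and Gao (2026) use continuous thoughts. All of these constructions prescribe their weights.

We borrow several ideas. Running a counter machine on token counts is the approach of Jiang et al. Obtaining $1/t$ by attending to the first token is standard (Kazemnejad et al. 2023). Storing a program in the digits of a weight goes back to Siegelmann and Sontag (1994). Theorem 7 uses the polynomial approximation of bounded attention, as in Alman and Song (2023).

## 5 Conclusion

Pruning a random softmax transformer cannot reproduce even MAJORITY in one pass. With a chain of thought, it reproduces every algorithm, on all inputs, from a source of optimal size. The mechanism is weight sharing across positions, which lets a ticket repeat and measure its own errors.

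These are existence results for near-greedy decoding and sources without normalization. It remains open to allow normalization in the source, and to remove the $2^{O(K)}$ start-up cost in Theorem 8.

## A Proofs of Main Theorems

We prove the single-pass theorem first. We then prove the two lemmas, realize flowcharts by pruning, and deduce the remaining theorems.

### A.1 Single-Pass Subnetworks

*Proof of Theorem 3.* There are finitely many masks, so fix one. Let $\theta\in\mathbb R^P$ be the retained weights. Their law has a density, so it suffices to treat almost every $\theta$.

Let $\mathcal A$ consist of the zero function and all real-analytic functions on $\mathbb R^P$ that are positive on $(0,\infty)^P$. This class is closed under sums and products. It contains every $\theta_i$, every $e^F$ with $F$ analytic, and every $1/F$ with $F$ analytic and everywhere positive. A sum of members is the zero function only if every summand is. A nonzero member vanishes only on a null set.

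For a scalar activation $h$, let $h(t)$ be its value at position $t$ of $\vdash1010\cdots$. We follow $h$ along three *tracks*: even $t$, odd $t$, and its value at position $t$ when the token there is replaced by $\dashv$.

By induction through the network, we cover almost all of $\mathbb R^P$ by countably many *pieces*. On each piece, every activation $h$ treated so far satisfies the following.

1. For every $t$, the value $h(t)$ agrees on the piece with a member of $\mathcal A$.
2. On each track, either $h$ vanishes on the piece from some time on, or $h/g(t)\to L(\theta)\ne0$ at every point of the piece. Here $L\in\mathcal A$, and the rate $g$ is $1$ or $t^{-a}(\log t)^b$ with integers $a\ge1$, $b\ge0$. On the even and odd tracks, only $a=1$ occurs.

In particular, every activation has a limit in $\mathcal A$ on each track. The embedding coordinates satisfy both properties once we discard the sets $\{\theta_i=0\}$.

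**Linear maps and residual sums.** Among the terms that are not eventually zero, keep those of the largest rate. The sum of their coefficients is a nonzero member of $\mathcal A$. Discard its zero set.

**ReLU.** On each track, the sign of the input is eventually constant. Split each piece according to these eventual signs, a time $t_0$ from which they hold, and the signs of $h(t)$ for $t<t_0$. There are countably many possibilities. On each new piece, the ReLU at any given position acts as the identity or as zero, so both properties persist.

**Attention.** Absorb $1/\sqrt{n_{\mathrm K}}$ into the query. An output coordinate is

$$
\frac{\sum_{s\le t}e^{\langle \boldsymbol q(t),\boldsymbol k(s)\rangle}v(s)}{\sum_{s\le t}e^{\langle \boldsymbol q(t),\boldsymbol k(s)\rangle}},
$$

so property 1 follows from the closure properties of $\mathcal A$. For property 2, fix a track, and let $\boldsymbol q_\infty$ be the limit of the query on it. The denominator divided by $t$ tends to

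$$
\tfrac12\left(e^{\langle \boldsymbol q_\infty,\boldsymbol k_{\rm even}\rangle}+e^{\langle \boldsymbol q_\infty,\boldsymbol k_{\rm odd}\rangle}\right),
$$

where $\boldsymbol k_{\rm even}$ and $\boldsymbol k_{\rm odd}$ are the limits of the keys. This function is analytic and everywhere positive.

Split the numerator into even $s$, odd $s$, and, on the third track, the last term. Each parity class falls into one of two cases.

- Suppose that $v$ is eventually zero on the class. Its sum tends to a finite sum $\sum_s e^{\langle \boldsymbol q_\infty,\boldsymbol k(s)\rangle}v(s)\in\mathcal A$. If this is the zero function, then so is each $v(s)$, and the class contributes exactly zero.
- Otherwise $v(s)\sim Lg(s)$, and $\sum_s g(s)$ diverges. The class contributes asymptotically $\frac12e^{\langle \boldsymbol q_\infty,\boldsymbol k_\infty\rangle}LG(t)$, where $\boldsymbol k_\infty$ is its limiting key and $G(t)$ is $t$ or $(\log t)^{b+1}/(b+1)$.

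The last term on the third track is eventually zero, or has the rate of $v$ there with a coefficient in $\mathcal A$. Add these parts as for a linear map, and divide by the denominator. This gives property 2, with rates of the allowed forms.

Finally, consider the difference of two logits. Changing the signs of the unembedding weights of the second token preserves Lebesgue measure and turns this difference into an ordinary linear unit. By property 2, its sign on the third track is eventually constant. This holds for every pair of tokens, so the set of maximizers is eventually constant. MAJORITY alternates along the prefixes of $1010\cdots$, which proves the last claim. ∎

### A.2 Exact Counters From Inexact Steps

*Proof of Lemma 5.* We proceed in three steps.

**Step 1: Cells.** Define two routines.

- *Reset:* while $w$ tests positive, do $\mathsf{dec}$.
- *Mark:* while $z$ tests not positive, do $\mathsf{raise}$. Then, while $z$ tests positive, do $\mathsf{lower}$. Then do $\mathsf{half}$.

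Every cell is marked once at the start. Let $k$ be the number of $\mathsf{inc}$ actions since the last reset, or since the start, and let $\mu$ be the value of $k$ at the last mark.

A $\mathsf{dec}$ occurs only when $w\ge-\tau$, and a reset ends only when $w\le\tau$. Hence, between routines,

$$
w-k\in[-0.04,\,0.01]. \tag{2}
$$

In the same way, $z\in[-0.04,0.01]$ just before $\mathsf{half}$, and $z\in[0.45,0.52]$ just after it. At that moment, $z-w+\mu\in[0.44,0.56]$. Neither $\mathsf{inc}$ nor $\mathsf{dec}$ changes $z-w$. So, between routines,

$$
z-(k-\mu)\in[0.40,\,0.57].
$$

A test of $z$ therefore decides correctly whether $k\ge\mu$, regardless of the earlier history.

**Step 2: Counters.** Represent a counter by the mark $\mu$ of a cell. To test it for zero, reset the cell and ask whether $k\ge\mu$. For distinct cells $X,Y$ and $e\in\{-1,0,1\}$, perform $\mu_Y:=\max(\mu_X+e,0)$ as follows.

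1. Reset both cells.
2. If $e=-1$, increment $X$ once. If $e=1$, increment $Y$ once.
3. While $k_X<\mu_X$, increment both cells.
4. Mark $Y$.

Two such transfers through a spare cell increment or decrement a counter. If the counters involved have stayed below $V$, the registers have size $O(V)$, and the operation takes $O(V)$ actions and tests.

Encode each half of a Turing tape as an integer. A machine step is then a bounded number of multiplications and divisions by constants (Minsky 1967; Fischer, Meyer and Rosenberg 1968). In space $\Lambda$, it takes $2^{O(\Lambda)}$ counter operations on values of size $2^{O(\Lambda)}$. This gives the stated cost.

**Step 3: One token per action.** The program so far may use an action at several places, whereas a token has only one place in a flowchart. We store return addresses in flags.

To *set* a flag, add to it while it tests not positive, and then add once more. To *clear* it, do the symmetric operation. All flags are cleared before anything else is initialized, and afterwards each is alternately set and cleared. A flag then has magnitude between $0.9$ and $2.1$, so its tests are correct and each change takes $O(1)$ tokens. This does not require equal steps, so flag steps may use different tokens at different places.

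Give a private flag to each occurrence of any other action. Replace that occurrence by setting its flag and jumping to the action's unique token. After that token, test the action's flags in turn, clear the one that is set, and resume at the corresponding place. The cost grows by a constant factor. ∎

### A.3 Measuring a Gauge

*Proof of Lemma 6.* A *round* consists of one $\mathsf{up}$, followed by $\mathsf{down}$ for as long as the gauge tests positive. Number the rounds consecutively across all calls, and let $J_i$ be the total number of $\mathsf{down}$ actions after round $i$.

The gauge never falls below $-1-\tau$, and it is at most $\tau$ at the end of a round. During a call with total deposit $D$, it follows that

$$
D+i\rho-\tau\ \le\ J_i\ \le\ D+i\rho+1+\tau. \tag{3}
$$

Suppose that $I$ rounds precede the call. Let $Q$ be the least integer that is at least $\sqrt I$ and at least $1600/(c_0\delta^2)$, and put $M=Q^2$. Perform $2M$ rounds. Let $A_1$ and $A_2$ be the averages of $J_i$ over the first and last $M$ of them, and return

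$$
\hat D=A_1-\frac12-(A_2-A_1)\,\frac{I+(M+1)/2}{M}.
$$

If $J_i$ were exactly $D+i\rho+\frac12$, this would equal $D$. We bound the averages of the errors $E_i=J_i-D-i\rho-\frac12$.

By Dirichlet's approximation theorem, there are coprime $a,q$ with $1\le q\le Q$ and $|q\rho-a|\le1/Q$. By (1), $q\ge\sqrt{c_0Q}$. On $q$ consecutive rounds $i_0<i\le i_0+q$, the number $D+i\rho$ is within $1/q$ of

$$
y_i=D+i_0\rho+(i-i_0)a/q.
$$

With $s=\tau+1/q$, inequality (3) gives $\lceil y_i-s\rceil\le J_i\le\lfloor y_i+s\rfloor+1$. The $y_i$ are equally spaced modulo one. So the fractional parts of any translate of them, or of their negatives, have mean within $1/(2q)$ of $\frac12$. The mean of $E_i$ over these $q$ rounds is therefore at most $\tau+3/q$ in absolute value.

Split $M$ rounds into groups of $q$. Fewer than $q$ remain, each with $|E_i|\le1$, and $q/M\le1/q$. The mean error over either half of the call is thus at most $\tau+4/q\le\delta/5$. Since $I\le M$, the factor multiplying $A_2-A_1$ is at most $2$. Hence $|\hat D-D|\le\delta$.

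Each call raises the number of rounds to at most $9\max(I,C\delta^{-4})$, where $C$ depends on $c_0$. After $\ell$ calls there are $O(9^\ell\delta^{-4})$ rounds. The procedure stores only a bounded number of counts and running sums, which gives the space and time bounds. ∎

### A.4 Realizing a Flowchart by Pruning

Consider a flowchart with gauges $0,\dots,5$ and a designated token $*$. We may assume that the two successors of each test carry no steps and have no other predecessor.

We use one stream coordinate $e_\sigma$ per token $\sigma$, one per register, and seven more named $\phi,\psi,g_1,\dots,g_5$. The following *pattern* lists the retained weights. Each has nominal value $\frac12$ unless stated otherwise. Query and key weights are quoted after division by $n_{\mathrm K}^{1/4}$, which absorbs the scaling of the scores. Heads $2,\dots,H$ retain no query or key weights, so they average over the history. We call them *uniform*.

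- **(P1) Embedding.** Retain $\sigma\to e_\sigma$.
- **(P2) Registers.** Each register $r$ has its own value coordinate $v_r$ in the uniform heads of block 1. Retain $v_r\to r$. For a token $\sigma$ with nominal step $\Delta$ on $r$, retain $e_\sigma\to v_r$ with nominal value $\Delta/100$. As an exception, $\mathsf{inc}$ and $\mathsf{dec}$ feed only $v_w$, and we also retain $v_w\to z$.
- **(P3) Control.** In the unembedding, retain $e_\sigma\to\sigma'$ with nominal value $-\frac12$ whenever $\sigma'$ is not a successor of $\sigma$. Retain $r\to\sigma'$ whenever $\sigma'$ is the "positive" successor of a test of $r$.
- **(P4) Position signals.** In head 1 of block 1, the first query coordinate reads $e_1$, the coordinate of the token $1$, and the first key coordinate reads $e_\vdash$. Two value coordinates carry $e_\vdash$ to $\phi$ and $e_\dashv$ to $\psi$. Also retain the embedding weights $*\to\phi$ and $*\to\psi$.
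- **(P5) Deposits.** For $j=1,\dots,5$, let $(y_j,\sigma_j)$ be, in order,
$$(\phi,\vdash),\quad(\phi,\dashv),\quad(\phi,1),\quad(\psi,\dashv),\quad(\psi,1).$$
Hidden unit $j$ of block 1 reads $y_j$ with nominal value $\frac14$, reads each $e_\sigma$ with $\sigma\notin\{\sigma_j,*\}$ with nominal value $-\frac12$, and writes to $g_j$. A value coordinate in the uniform heads of block 2 carries $g_j$ to gauge $j$.

Fully pruned sublayers act as the identity. The pattern is *matched* if every listed weight is within a factor $1\pm10^{-3}$ of its nominal value. Assume this from now on.

**Registers.** At position $t$, the final stream coordinate of a register $r$ is $\lambda_r r/t$, where $\lambda_r\approx1/400$ is a unit that we may choose. For cell registers, take the product of the three weights on the path of $\mathsf{inc}$. For gauges, take the absolute value of this product for $\mathsf{down}$. For flags, take $1/400$.

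All steps are then within 1% of nominal. Since $\mathsf{inc}$ and $\mathsf{dec}$ both pass through $v_w$, the ratio of their steps is the same on $w$ and $z$. So the steps are admissible.

**Deposits.** Let $\log(1+\gamma)\approx1/16$ be the score that a token $1$ gives to $\vdash$. Then $0<\gamma<1$, and all other scores are zero. For constants $c,c'\approx1/8$, a token $1$ at position $t$ has

$$
\phi=\frac{c(1+\gamma)}{t+\gamma},\qquad \psi=\frac{c'\,\mathbf 1[t\ge n+2]}{t+\gamma}. \tag{4}
$$

Other tokens satisfy (4) with $0$ in place of $\gamma$, except that $*$ adds its embedding weights. Thus $0\le\phi,\psi<0.7$ always, and both exceed $0.49$ at $*$.

The negative weights in (P5) therefore switch unit $j$ off at every token other than $\sigma_j$ and $*$. At those two tokens, gauge $j$ receives the deposit $\alpha_jy_j$, with the same constant $\alpha_j\approx12.5$.

**Control.** Each register coordinate is an average of contributions of magnitude below $0.03$. By (P3), successors of the current token have logits above $-0.02$, and all other tokens have logits below $-0.22$. After a test of $r$, the "not positive" logit is $0$, and the "positive" logit is $r/t$ times a constant exceeding $1/1000$. We conclude:

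> **(F)** For $\eta<0.2$, the first $T$ positions of an $\eta$-greedy run follow the flowchart, with admissible steps and slack $1000\eta T$.

The controller needs two arithmetic properties of the weights.

**Lemma 9.** *There is a rational $c_0\in(0,1)$, independent of the flowchart, with the following property. Conditionally on the pattern being matched, with probability at least $\frac12$ all six gauges satisfy (1), and*

$$
\left|\sum_{t=1}^N\frac{a_t}{t+\gamma}\right|\ge c_0^{N^2}\qquad\text{for all }N\ge1\text{ and all nonzero }\boldsymbol a\in\{-1,0,1\}^N. \tag{5}
$$

*Proof.* The six steps $\rho$ and the number $\gamma$ have absolutely continuous laws that do not depend on the flowchart. It suffices to show that each property holds almost surely for some positive constant, and then to take $c_0$ small.

Within a bounded interval, the set of $\rho$ with $|q\rho-a|<q^{-2}$ for some $a$ has measure $O(q^{-2})$. The Borel–Cantelli lemma, together with the irrationality of almost every $\rho$, gives (1).

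For (5), multiply the sum by $\prod_{t\le N}(t+\gamma)\le2^{N^2}$. The result is an integer polynomial in $\gamma$ of degree less than $N$. It is nonzero, since it does not vanish at $-t$ when $a_t\ne0$. For a given $N$, these polynomials have at most $N3^N$ complex roots in total. As $\sum_N N(3/4)^N<\infty$, almost every $\gamma$ has a constant $c_1\in(0,1)$ such that, for every $N$, its distance from these roots is at least $c_14^{-N}$. Each leading coefficient has magnitude at least one. Factoring gives the lower bound $(c_14^{-N})^N2^{-N^2}\ge(c_1/8)^{N^2}$. ∎

### A.5 Exact SLT Existence Within Softmax Transformers

*Proof of Theorem 4.* We define one controller for all programs, and then find its pattern in the source.

**Step 1: Reading the program.** For $\pi\in\{0,1\}^k$, let $\mathcal I_\pi\subset(0,1)$ be the set of numbers whose base-8 expansion begins with

$$
2+2\pi_1,\ \dots,\ 2+2\pi_k,\ 6,\ 4.
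$$

This is an interval of length $8^{-k-2}$. In Step 4, we make $\vdash$ deposit a number $D_0\in\mathcal I_\pi$ in gauge $0$.

For $i\le k+1$, digit $i+1$ lies between $2$ and $6$. So $D_0$ is at distance at least $8^{-i-1}$ from every multiple of $8^{-i}$, and a measurement of accuracy $8^{-i-2}$ reveals digit $i$. The controller reads digits until it sees $6$, and thereby obtains $\pi$.

**Step 2: Reading the input.** The flowchart starts at $\dashv$ and immediately emits one token $1$, at position $n+3$. It never emits $\vdash$, $0$, $1$ or $\dashv$ afterwards. Put

$$
F(x)=\sum_{i=1}^n\frac{x_i}{i+1+\gamma}+\frac1{n+3+\gamma}.
$$

By (4), the deposits in gauges $1,\dots,5$ are now

$$
D_1=\alpha_1c,\quad D_2=\frac{\alpha_2c}{n+2},\quad D_3=\alpha_3c(1+\gamma)F(x),\quad D_4=\frac{\alpha_4c'}{n+2},\quad D_5=\frac{\alpha_5c'}{n+3+\gamma}.
$$

The controller measures $D_2$ with $\delta=\frac12,\frac14,\dots$ until the reading is at least $2\delta$. This takes $O(\log(n+2))$ calls and determines $D_2$ within a factor of two. Since $\alpha_2c$ is known within a constant factor, the controller obtains an integer $N$ with $n+3\le N=O(n+3)$.

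Next it measures all five deposits to accuracy $2^{-C_1N^2}$, emits $*$ once, and measures the new totals $D_j'$ to the same accuracy. The increment $D_j'-D_j$ is $\alpha_j$ times the value of $y_j$ at $*$. Hence $\alpha_j$ cancels in $\xi_j=D_j/(D_j'-D_j)$. Gauges $1,2,3$ share one signal and gauges $4,5$ share the other, so

$$
n+2=\frac{\xi_1}{\xi_2},\qquad n+3+\gamma=(n+2)\frac{\xi_4}{\xi_5},\qquad F(x)=\frac{\xi_3}{(1+\gamma)\xi_1}.
$$

All numerators and denominators lie between $1/(CN)$ and $CN$, so measurement errors grow by a factor $N^{O(1)}$. For a large enough constant $C_1$, the controller obtains $n$ exactly by rounding, and obtains $\gamma$ and $F(x)$ within $c_0^{N^2}/(10N)$.

It then enumerates all $x'\in\{0,1\}^n$, evaluates $F(x')$ within $c_0^{N^2}/5$, and keeps the candidate closest to its estimate of $F(x)$. By (5), distinct candidates have values at least $c_0^{N^2}$ apart, so it keeps $x$. This uses space $O(N^2)$.

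**Step 3: Running the program.** The controller simulates $\mathcal U(\pi,x)$. If the simulation halts, it emits the output tokens and then $\mathsf{halt}$.

This controller depends only on $\mathcal U$, on $c_0$ and on the nominal values above. Lemma 5 compiles it into a fixed flowchart, whose tokens form the vocabulary. By Lemmas 5 and 6, there is a constant $C_2$ such that all runs of slack at most $2^{-C_2(K+n^2)}$ are correct. If $\mathcal U(\pi,x)$ halts in space $S$, these runs have length at most $2^{C_2(K+n^2+S)}$.

**Step 4: Finding the ticket.** Let $m=\min(d,Hn_{\mathrm V})$. The uniform heads of each block have at least $m/2$ value coordinates. Fix the constantly many head coordinates and hidden units that the pattern needs. Divide half of the stream coordinates into $\Omega(m)$ disjoint groups, each of the constant size that the pattern needs.

Every weight in the pattern is incident to exactly one stream coordinate, so different groups involve disjoint sets of weights. Each group matches the pattern and satisfies (1) and (5) with a probability bounded below by a positive constant. Thus some group succeeds, except with probability $e^{-\Omega(m)}$. Keep the first such group and prune the others.

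It remains to supply $D_0$, using weights not yet examined. Among the other half of the stream coordinates, select those $i$ whose embedding weight $E_i$ from $\vdash$ lies in $[\frac12,1]$. Among the unused uniform value coordinates of block 1, select those $l$ whose output weight $O_l$ to gauge $0$ lies in $[\frac12,1]$. By the Chernoff bound, both selections have size $\Omega(m)$, except with probability $e^{-\Omega(m)}$. Retain these weights.

A mask $(M_{li})$ on the value weights $V_{li}$ between the two selections makes $\vdash$ deposit

$$
D_0=\frac1{\lambda_0}\sum_{l,i}M_{li}\,O_lV_{li}E_i,
$$

where $\lambda_0$ is the unit of gauge $0$. No other register is affected.

Given the $E_i$ and $O_l$, the products are independent, and each is uniform on an interval $[-a,a]$ with $\frac14\le a\le1$. Except with probability $e^{-\Omega(m^2)}$, at least $\Omega(m^2)$ of them lie in $[-\frac14,\frac14]$. Conditionally on which ones do, they are i.i.d. uniform on that interval. By Lemma 2, except with probability $e^{-\Omega(m^2)}$, their subset sums approximate every point of $[-\frac18,\frac18]$ within $e^{-\Omega(m^2)}$.

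For $|\pi|\le K$, the interval $\lambda_0\mathcal I_\pi$ lies in $[0,\frac18]$ and has length at least $8^{-K-2}/500$. When $m\ge C\sqrt K$, every one of these intervals therefore contains a subset sum. The contribution $\lambda_0D_0$ is below $0.03$, so (F) remains valid. The total failure probability is $e^{-\Omega(m)}\le\epsilon$.

By (F), greedy runs have slack zero, so the subnetwork is an exact SLT. For $\eta=T^{-3}$, the first $T$ positions have slack $1000T^{-2}$. If $C$ is large compared with $C_2$, Step 3 shows that the run stops within these positions with the correct output. ∎

### A.6 Lower Bounds

*Proof of Theorem 7.* Programs of at most $K$ bits compute $2^{K-O(1)}$ distinct constant functions, and a source with $P$ weights has at most $2^P$ subnetworks. This proves the first part.

In the second part, constants may depend on the transformer. Attention forms convex combinations, so all stream coordinates are bounded by a constant $A$, independently of the length. For $u\in\{0,1\}^n$, let $\boldsymbol h_t^{(b)}$ be the input to block $b$ on the prefix $\vdash u$. Consider the moments

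$$
\frac1{n+1}\sum_{t=1}^{n+1}\left(\boldsymbol h_t^{(b)}/A\right)^{\boldsymbol\nu}\in[-1,1]
$$

for all blocks $b$ and all multi-indices with $|\boldsymbol\nu|\le k+1$. There are at most $B(k+2)^d$ of them. Divide $[-1,1]$ into intervals of length $2^{-k}$. If $n>B(k+2)^{d+1}$, the pigeonhole principle gives $u\ne u'$ whose moments all agree within $2^{-k}$. We can take $k=\Omega(n^{1/(d+1)})$.

A head at a later position sees the prefix only through the sums $\sum_t e^{\langle\boldsymbol a,\boldsymbol h_t\rangle}$ and $\sum_t e^{\langle\boldsymbol a,\boldsymbol h_t\rangle}\boldsymbol h_t$, where $\boldsymbol a$ ranges over a bounded set. Expand the exponential to degree $k$. The remainder is $O(C^k/k!)=O(2^{-k})$, and the coefficients have bounded absolute sum. So these sums differ by $O((n+1)2^{-k})$ between $u$ and $u'$, uniformly in $\boldsymbol a$.

The attention denominator at position $t$ is $\Omega(t)$, and all other operations are Lipschitz on bounded sets. By induction over the blocks, the logits along any common continuation of the two prefixes differ by at most $C2^{-k}$, whatever its length.

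If $\eta\ge2C2^{-k}$, the tokens of a greedy run on $uu$ also form an $\eta$-greedy run on $u'u$. These inputs require different answers. Hence $\eta<2C2^{-k}$. ∎

### A.7 Exact SLT Existence Within Hardmax Transformers

*Proof of Theorem 8.* Uniform heads behave identically under hardmax. We keep (P1)–(P3) and gauge $0$, and replace (P4) and (P5) by a memory.

**Step 1: Addresses.** Call $\vdash,0,1,\dashv$ the *data tokens*, and number their occurrences $N=1,2,\dots$. In head 1 of blocks 1 and 2, let the first query coordinate read $e_\sigma$ for each data token. Let the first key coordinate read every other $e_\sigma$ with nominal value $-\frac12$. At a data position, these heads average over exactly the data positions so far.

The first of these heads carries $e_\vdash$ to $\phi$, and the second carries $\phi$ to $\psi$. With $\mathcal H_N=\sum_{i\le N}1/i$, the $N$-th data token has

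$$
\phi=c/N,\qquad \psi=c'\mathcal H_N/N,
$$

where now $c\approx1/8$ and $c'\approx1/32$. At all positions, $0\le\phi\le c$ and $0\le\psi\le c'$.

Give the controller two cells of its own, with first registers $w_1,w_2$. In head 1 of block 3, the two query coordinates read $w_1$ and $w_2$. The first key coordinate reads $\psi$, and reads each non-data $e_\sigma$ with nominal value $-\frac12$. The second reads $\phi$ with nominal value $-\frac12$.

When $w_1,w_2>0$, all non-data positions have negative scores. The $N$-th data token has a score proportional, with a common positive factor, to

$$
f(N)=\frac{\mathcal H_N-\kappa}{N},\qquad \kappa=\frac{\alpha w_2}{w_1},
$$

for an unknown constant $\alpha\in(3,5)$. A direct computation gives

$$
f(N+1)-f(N)=\frac{\kappa-(\mathcal H_{N+1}-1)}{N(N+1)}.
$$

If $\mathcal H_N-1<\kappa<\mathcal H_{N+1}-1$, then $f$ has its unique maximum at $N$, and $f(N)>0$. The head then retrieves the $N$-th data token, provided it exists.

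Two value coordinates read the four data indicators with nominal values $\pm1/100$, using a different pair of signs for each token. They write to two new stream coordinates, which are tested as in (P3). Two tests thus identify the retrieved token.

**Step 2: Calibration.** To read address $N\ge2$, reset both cells and increment the first one $M=CN^2$ times. Increment the second one, checking after each increment, until the retrieved token is no longer $\vdash$. Let $j$ be its count. The boundary between addresses $1$ and $2$ is $\kappa=\frac12$, so (2) gives

$$
\alpha j/w_1=\tfrac12+O(1/M).
$$

Let $\kappa_N=\mathcal H_N-1+\frac1{2(N+1)}$ be the midpoint of the interval for address $N$. Reset the second cell, and increment it a number of times within $1$ of $2j\kappa_N$. Then $|\kappa-\kappa_N|=O((\log N)/M)$, which is below $\frac1{2(N+1)}$ for large $C$. So the correct token is retrieved. This takes space $O(\log N)$ and time $N^{O(1)}$.

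**Step 3: Simulation.** The controller can append to this memory by emitting $0$ or $1$. In a first phase, it reads $\pi$ from gauge $0$ as before and appends a self-delimiting copy. This takes $2^{O(K)}$ tokens.

In a second phase, it reads $x$ and $\pi$ from memory and appends the successive configurations of $\mathcal U$, computing each from the previous one. It finally emits the output. Only a bounded number of pointers are stored, so this phase uses space $O(\log(K+n+R))$ and polynomial time. Compile the two phases with separate counters. By Lemma 5, the total number of tokens is

$$
2^{O(K)}+(K+n+R)^{O(1)}=2^{O(K)}+(n+R)^{O(1)}.
$$

The pattern again has constant size, and only (1) for gauge $0$ is required of its weights beyond being matched. Step 4 of Section A.5 therefore finds the ticket with probability at least $1-\epsilon$. ∎
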